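# On the worst-case complexity of IRLS in non-convex patch regression: a snowflake lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chaudhury [3] analyzed the iteratively reweighted least-squares (IRLS) solver of Non-Local Patch Regression, and asked for a finer analysis of the non-convex regime $0<p<1$. We give lower bounds that limit any such analysis when the smoothing parameter is held fixed. For $1\le p\le 2$ and patches in the unit disc, the IRLS path has bounded length, so a step tolerance $\delta$ is met in $O(1/\delta)$ iterations. We show that this fails for every $0<p<1$. There are planar instances with Non-Local Means (NLM) weights on which IRLS, started at the NLM estimate, needs at least order $\delta^{-s}$ iterations, where $s\ge 1+c_*(1-p)^4$ and $c_*>0$ is absolute. On related instances, every majorize-minimize algorithm with convex surrogates and the same start needs at least order $\delta^{-s/(1+s)}$ iterations. If IRLS is stopped when the relative decrease in cost falls below $\tau$, it can need $\tau^{-\alpha}$ iterations for any $\alpha<1/(1+p)$. The number of patches and the inverse smoothing parameter are polynomial in the inverse tolerance. The proof constructs an $\ell^p$ cost with a valley shaped like a von Koch curve.

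**Index Terms.** Non-local patch regression, iteratively reweighted least-squares, majorize-minimize, lower bound, path length, von Koch curve, fractional Laplacian.

## I. Introduction

Non-Local Means (NLM) [1] denoises a pixel by averaging patches $a_1,\dots,a_n\in\mathbf R^d$ drawn from a search window. If $a_1$ is the patch around that pixel, the weights are $w_j=\exp(-|a_j-a_1|^2/h^2)$, where $|\cdot|$ is the Euclidean norm. Non-Local Patch Regression (NLPR) [2] replaces the average by an $\ell^p$ regression, and the best results at high noise were reported for small $p$. With a smoothing parameter $\varepsilon>0$, the cost is

$$\Phi(x)=\sum_{j=1}^n w_j\,(|x-a_j|^2+\varepsilon)^{p/2}. \tag{1}$$

The IRLS solver starts at the NLM estimate $x^{(0)}=\sum_j w_ja_j/\sum_j w_j$ and sets $x^{(t+1)}=T(x^{(t)})$. Here

$$T(x)=\frac{\sum_j\mu_j(x)a_j}{M(x)}=x-\frac{\nabla\Phi(x)}{pM(x)}, \tag{2}$$

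with $\mu_j(x)=w_j(|x-a_j|^2+\varepsilon)^{p/2-1}$ and $M=\sum_j\mu_j$.

It was shown in [3] that $T(x)$ minimizes the quadratic

$$\Psi(y;x)=\Phi(x)+\nabla\Phi(x)\cdot(y-x)+\tfrac p2M(x)|y-x|^2,$$

and that this quadratic majorizes $\Phi$. Hence

$$\Phi(x)-\Phi(T(x))\ge \tfrac p2\,M(x)\,|T(x)-x|^2. \tag{3}$$

For $p<1$, linear convergence of the cost was obtained there on the assumption that the iterates tend to a minimizer with positive definite Hessian. Since $\Phi$ is analytic, the Łojasiewicz method [4], [5] further shows that the IRLS path has finite length on each fixed instance.

These asymptotic results do not tell us when the algorithm stops. Suppose that the patches lie in the unit ball and $\varepsilon\le1$. On this ball, $M\ge 5^{p/2-1}\sum_jw_j$ and $\Phi\le5^{p/2}\sum_jw_j$. By (3), at most $10/(p\delta^2)$ steps are longer than $\delta$. In the convex regime, the path length is bounded in terms of $d$ alone, which improves the count to $O(1/\delta)$. Since (1) is merely a positive sum of translates of one radial function, one might expect the same for $p<1$.

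We show that the uniform bound on the length breaks down as soon as $p<1$, already in the plane. We also show that no choice of convex surrogates avoids a polynomial number of iterations. The results are stated and proved in Section II, and compared with earlier work in Section III.

## II. Complexity Analysis

By an *instance* we mean points $a_1=0,a_2,\dots,a_n$ in the unit disc of $\mathbf R^2$ (repetitions allowed), their NLM weights with $h=1$, and a fixed $\varepsilon\in(0,1]$. Let $\Omega$ be the connected component of $\{\Phi\le\Phi(x^{(0)})\}$ that contains $x^{(0)}$. A *descent path* is a polygonal path in $\Omega$ that starts at $x^{(0)}$.

Any majorize-minimize algorithm with convex surrogates, started at $x^{(0)}$, traces a descent path with one segment per iteration. Indeed, on the segment from $x^{(t)}$ to $x^{(t+1)}$, the surrogate is at most $\Phi(x^{(t)})$ by convexity, and so is $\Phi$. IRLS is one such algorithm.

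**Theorem 1.** *There is an absolute constant $c_*>0$ such that, for every $0<p<1$, the following hold with some $s\ge1+c_*(1-p)^4$ and some $c=c(p)>0$.*

1. *For all small $\delta$, there is an instance on which each of the first $c\,\delta^{-s}$ IRLS steps is longer than $\delta$. In particular, the length of the IRLS path is unbounded over instances.*

2. *For all small $\delta$, there is an instance on which every descent path needs at least $c\,\delta^{-s/(1+s)}$ segments to reach a point with $|T(x)-x|\le\delta$.*

3. *For each $0<\alpha<1/(1+p)$ and all small $\tau$, there is an instance on which each of the first $\tau^{-\alpha}$ IRLS steps lowers the cost by more than $\tau\,\Phi(x^{(0)})$.*

*In these instances, $n$ and $1/\varepsilon$ are polynomial in $1/\delta$ (in $1/\tau$ for part 3). Moreover, $\Omega$ contains exactly one stationary point of $\Phi$. The Hessian there is positive definite, and IRLS converges to this point.*

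Thus the examples satisfy the assumptions under which [3] proves linear convergence. In part 3, monotonicity of the cost allows at most $1/\tau$ such steps, so the exponent in this simple bound is sharp in the limit $p\to0$.

The restriction $p<1$ is necessary in parts 1 and 2. When $\Phi$ is convex, the segment from $x^{(0)}$ to the minimizer is a descent path. The argument of Böhm and Daniilidis [6] also gives the following.

**Proposition 2.** *For $1\le p\le2$ and patches in the unit ball of $\mathbf R^d$, the length of the IRLS path is bounded by a constant that depends only on $d$.*

To see this, let $x$ be an iterate and $y$ a later one. By majorization and convexity,

$$\Phi(T(x))\le\Psi(y;x)-\tfrac p2M(x)|y-T(x)|^2\le\Phi(y)+\tfrac p2M(x)\big(|y-x|^2-|y-T(x)|^2\big).$$

Since $\Phi(y)\le\Phi(T(x))$, we get $|y-T(x)|\le|y-x|$. A sequence with this property is called self-contracted, and its length is at most $C_d$ times its diameter [7, Theorem 3.3].

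From now on, $0<p<1$. We identify $\mathbf R^2$ with $\mathbf C$, and write $B_R$ for the closed disc of radius $R$ about the origin.

### A. Potential-theoretic interpretation

We will design the cost first and find the patches afterwards. For a bounded, compactly supported probability density $\nu$, let

$$U(x)=\int|x-a|^p\,\nu(a)\,da.$$

In the plane, $\Delta|x|^p=p^2|x|^{p-2}$. The counterpart of $M$ is therefore $\Delta U/p^2$, and (2) becomes

$$T_U(x)=x-p\,\frac{\nabla U(x)}{\Delta U(x)}. \tag{4}$$

We use (4) to define $T_F$ for any $F$ with $\Delta F>0$. This map is unchanged if we add a constant to $F$ or multiply $F$ by a positive number, and it is equivariant under similarities of the plane.

To recover $\nu$ from $U$, we use the operator $L=(-\Delta)^{p/2}\Delta$. We recall from [8, Chapter I] that

$$(-\Delta)^{p/2}E(x)=\frac{A_p}2\int\frac{2E(x)-E(x+y)-E(x-y)}{|y|^{2+p}}\,dy,\qquad 0<A_p\le p,$$

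and that this operator is inverted by convolution with a positive multiple of $|x|^{p-2}$. Hence a positive multiple $K$ of $|x|^p$ satisfies $K*LE=E$ for all $E\in C_c^\infty$.

The operator $L$ commutes with rigid motions and is homogeneous of order $2+p$. Away from the origin, its convolution kernel is $-A_p(2+p)^2|y|^{-4-p}$. So $LE(x)$ is defined whenever $E$ is continuous, grows at most quadratically, and is smooth near $x$. For smooth $E$ of such growth, $\int E_1\,LE=\int E\,LE_1$ for all $E_1\in C_c^\infty$. Splitting $E$ with a cutoff and using $A_p\le p$, we obtain

$$|LE(0)|\le C\|E\|_{C^4(B_{1/4})}+C\int_{|y|>1/8}|E(y)|\,|y|^{-4-p}\,dy, \tag{5}$$

with an absolute constant $C$.

The next proposition says that a function $P$ with $LP$ sufficiently positive is, on $B_1$, the cost of a compactly supported density.

**Proposition 3.** *Let $0<\sigma<2$ and $\Lambda\ge1$. Let $P$ be smooth, with odd part $P_o$ supported in $B_1$, and suppose that*

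$$|P(x)|\le\Lambda(1+|x|)^\sigma,\qquad LP(x)\ge\Lambda^{-1}(1+|x|)^{-1}.$$

*Then there is a probability density $\nu\le C\,LP$, supported in $B_{2R}$, such that*

$$U=bP+\mathrm{const}\ \text{ on }B_1,\qquad C^{-1}\le b\le C,\qquad \Big|\int a\,\nu(a)\,da\Big|\le C\|P_o\|_\infty .$$

*The constants $R\ge4$ and $C$ depend only on $p,\sigma,\Lambda$.*

We truncate $LP$ and then correct the error. Fix a smooth radial cutoff $0\le\chi\le1$ that equals $1$ on $B_1$ and is supported in $B_2$. Let $\chi_R=\chi(\cdot/R)$. For smooth $E$ of at most quadratic growth, put

$$SE=E-K*(\chi_R\,LE).$$

We claim that, for $|x|\le R/2$,

$$SE(x)=\int\eta(x/R,y)\,E(Ry)\,dy,\qquad \eta(x,\cdot)=L\big[(1-\chi)K(x-\cdot)\big]. \tag{6}$$

For $R=1$ and $E\in C_c^\infty$, this follows from $E=K*LE$ and the symmetry of $L$. The kernel $\eta$ is smooth for $|x|\le1/2$. Since $LK=0$ off the origin, for $|y|\ge3$ we have

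$$\eta(x,y)=A_p(2+p)^2\int K(a)\,\chi(x-a)\,|x-a-y|^{-4-p}\,da .$$

Thus every $x$-derivative of $\eta$ is $O((1+|y|)^{-4-p})$. Formula (6) now extends to general $E$ by cutting $E$ off at larger and larger radii, and to general $R$ by scaling. For $R\ge4$, it gives

$$\sup_{B_2}|\nabla^jSE|\le C_jR^{-j}\int|E(Ry)|\,(1+|y|)^{-4-p}\,dy. \tag{7}$$

Let $\tilde SE=\chi\cdot(SE-SE(0))$. Both $S$ and $\tilde S$ preserve parity. For the even part $P_e$ of $P$, we have $\nabla SP_e(0)=0$. So (7) with $2\le j\le4$ gives $\|\tilde SP_e\|_{C^4}\le CR^{\sigma-2}$. For $E$ supported in $B_2$, (7) gives $\|\tilde SE\|_{C^j}\le C_jR^{-2}\|E\|_\infty$. These constants do not depend on $R$.

For large $R$, the series $Y=\sum_{j\ge1}\tilde S^jP$ therefore converges to a smooth function supported in $B_2$, and

$$Y=\tilde S(P+Y),\qquad\|Y\|_{C^4}\le CR^{\sigma-2},\qquad\|Y_o\|_\infty\le\|P_o\|_\infty.$$

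By (5), $|LY(x)|\le CR^{\sigma-2}(1+|x|)^{-4-p}$. We fix $R$ so large that $|LY|\le\frac12LP$ everywhere.

Now set $\nu_0=\chi_R\,L(P+Y)$. It lies between $\frac12\chi_RLP$ and $\frac32\chi_RLP$. On $B_1$,

$$K*\nu_0=P+Y-S(P+Y)=P-S(P+Y)(0).$$

The mass of $\nu_0$ is bounded below by the hypothesis on $LP$. It is bounded above because it equals $\int(P+Y)L\chi_R$. The first moment of $\nu_0$ equals $\int(P_o+Y_o)L(x\chi_R)$, which is $O(\|P_o\|_\infty)$. Normalizing $\nu_0$ proves Proposition 3.

### B. Straightening the von Koch curve

In this subsection and the next, $c$, $C$ and the constants in $O(\cdot)$ are absolute. Let $\theta>0$ be small, and define

$$\lambda=\frac{1+\cos\theta}2,\qquad s=\frac{\log4}{\log4\lambda},\qquad\text{so that}\quad \frac{\theta^2}6\le s-1\le\theta^2. \tag{8}$$

For $u\ge0$, let $\varphi(u)/\theta$ be the number of ones minus the number of twos in the base-4 expansion of $\lfloor u\rfloor$. Extend $\varphi$ evenly, and put $\gamma(u)=\int_0^ue^{i\varphi}$. This is an infinite von Koch polygon with unit edges.

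Let $\gamma_k$ be the piecewise linear interpolant of $\gamma$ at the multiples of $4^k$. Averaging over the last $k$ digits shows that its slope on $[j4^k,(j+1)4^k]$ is $\lambda^ke^{i\varphi(j+1/2)}$. Adding one to an integer turns trailing threes into zeros and raises a single digit. So the arguments of adjacent slopes differ by at most $2\theta$.

Fix $u_0$, and let $g_k$ be the slope of $\gamma_k$ just to the right of $u_0$. Then $g_{k+1}/g_k\in\{\lambda,\lambda e^{\pm i\theta}\}$. As this holds for every $u_0$, we get $|\gamma_k-\gamma_{k-1}|\le C\theta(4\lambda)^k$. Summing over levels gives the same bound for $|\gamma_k-\gamma|$. Therefore

$$|\gamma(u)-\gamma(u_0)-g_k(u-u_0)|\le C\theta(4\lambda)^k\qquad(|u-u_0|\le3\cdot4^k). \tag{9}$$

We extend $\gamma$ to the plane by averaging, in the manner of Beurling and Ahlfors [9] and Semmes [10]. Fix a smooth even probability density $\psi$ supported in $[-1,1]$. For $\zeta=u+iv$, write $\rho=\sqrt{1+v^2}$ and set

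$$G(\zeta)=\int\big[\gamma(u+\rho t)+iv\,\gamma'(u+\rho t)\big]\psi(t)\,dt. \tag{10}$$

**Proposition 4.** *For small $\theta$, the map $G$ is an odd diffeomorphism of the plane, and $|G(\zeta)|$ is within a factor $2$ of $\min(|\zeta|,|\zeta|^{1/s})$. For each $\zeta_0$, with $\rho_0=\rho(\zeta_0)$, there is $g\in\mathbf C$ with $\frac12\rho_0^{1/s}\le|g|\le\rho_0^{1/s}$ such that*

$$J(y)=\frac{G^{-1}(G(\zeta_0)+gy)-\zeta_0}{\rho_0}$$

*satisfies*

$$\|J-\mathrm{id}\|_{C^4(B_{1/4})}\le C\theta,\qquad |J(y)-y|\le C\theta\,|y|\,(1+|y|)^{1/8}\quad(y\in\mathbf C). \tag{11}$$

*In particular, $\|DG\|+\|D^2G\|\le C$ and $\|(DG)^{-1}\|\le C\rho$.*

Oddness is immediate from (10). After an integration by parts, $G(\zeta)$ is the integral of $\gamma$ against a smooth kernel supported in $[u-\rho,u+\rho]$. The $j$-th derivatives of this kernel in $\zeta$ are $O(\rho^{-1-j})$. Also, (10) extends an affine function of $u$ to the same affine function of $\zeta$. So (9) gives

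$$\big|\nabla^j\big(G(\zeta)-\gamma(u_0)-g_k(\zeta-u_0)\big)\big|\le C\theta(4\lambda)^k\rho^{-j}\qquad(0\le j\le4) \tag{12}$$

whenever $|u-u_0|+\rho\le3\cdot4^k$.

Take $u_0=\operatorname{Re}\zeta_0$, and choose $k_0$ with $\rho_0\le4^{k_0}<4\rho_0$. Put $g=\rho_0g_{k_0}$ and

$$H(\xi)=\frac{G(\zeta_0+\rho_0\xi)-G(\zeta_0)}g.$$

The bounds on $|g|$ hold because $|g_k|=(4^k)^{1/s-1}$. For $|\xi|\le1/2$, we have $\rho_0/2\le\rho\le3\rho_0/2$ at $\zeta_0+\rho_0\xi$. Thus (12) gives $\|H-\mathrm{id}\|_{C^4(B_{1/2})}\le C\theta$.

For $|\xi|>1/2$, take the least $k\ge k_0$ with $4^k\ge\rho_0|\xi|$. Then $4^k\le8\rho_0|\xi|$. Applying (12) with $j=0$ at $\zeta_0$ and at $\zeta_0+\rho_0\xi$, we get

$$H(\xi)=\frac{g_k}{g_{k_0}}\,\xi\,(1+O(\theta)). \tag{13}$$

In both cases,

$$H(\xi)=\xi\exp\big(O(\theta\log(2+|\xi|))\big). \tag{14}$$

Since $\zeta_0$ is arbitrary, $G$ is an injective and proper local diffeomorphism, and hence a diffeomorphism of the plane. The estimate on $|G|$ follows from (13) and (14) with $\zeta_0=0$.

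Finally, $J=H^{-1}$, so the first bound in (11) follows from the inverse function theorem. By (14), $\log(2+|\xi|)\le C\log(2+|H(\xi)|)$. Hence $J$ also satisfies (14), which gives the second bound.

### C. A valley along the curve

Fix $q$ with $1+p<q\le(3+p)/2$, and set

$$m=(2-q)(q-1-p),\qquad\theta=c_0m,\qquad r=\frac p{q-1}\in(0,1). \tag{15}$$

Here $c_0$ is a small absolute constant, chosen below. Note that $\theta\le c_0\min(q-1,2-q)$. In particular, $qs<2$ by (8).

The cross-section of the valley will be the even convex function $f=|\cdot|^q*\psi$. Directly from the convolution, $f(v)\ge|v|^q$, $f(0)\le1$, and

$$|f^{(j)}(v)|\le C\rho^{q-j}\ \ (j\le5),\qquad f''(v)\ge c(q-1)\rho^{q-2},\qquad\Big|(q-1)\frac{f'(v)}{f''(v)}-v\Big|\le1. \tag{16}$$

The last bound holds because $(q-1)f'/f''$ is an average of $v-t$ over $|t|\le1$, with weight $|v-t|^{q-2}\psi(t)$. We also have $|f'(v)|\ge c\rho^{q-1}$ for $|v|\ge2$.

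Let $\beta=2-q$, so that $0<\beta<1-p$. On the line, the Fourier transform of $|v|^{-\beta}$ is $2^{1-\beta}\sqrt\pi\,\Gamma(\frac{1-\beta}2)\Gamma(\frac\beta2)^{-1}|\xi|^{\beta-1}$. It follows that

$$(-\partial_v^2)^{p/2}|v|^{-\beta}=2^p\,\frac{\Gamma(\frac{1-\beta}2)\,\Gamma(\frac{\beta+p}2)}{\Gamma(\frac\beta2)\,\Gamma(\frac{1-\beta-p}2)}\;|v|^{-\beta-p}.$$

All four arguments lie in $(0,\frac12)$, where $\frac12\le x\Gamma(x)\le1$. Regard $f$ as a function on the plane that depends only on $v$. Since $f''=q(q-1)|\cdot|^{-\beta}*\psi$, we obtain

$$Lf\ge c\,m\,\rho^{q-2-p}. \tag{17}$$

This strict positivity is where $p<1$ is essential. It leaves room to bend the valley slightly at every scale.

We next add a gentle slope along the valley. Fix a smooth $\omega$, supported in $B_2$, that equals $(u-\frac14)^2$ on $[-1,1]^2$. For $N\ge1$ and $0<\kappa\le\theta$, define

$$W(\zeta)=\kappa N\omega(\zeta/N),\qquad V(\zeta)=f(v)+W(\zeta),\qquad F=V\circ G^{-1},\qquad Q=[-N,N]^2.$$

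**Proposition 5.** *If $c_0$ is small enough, the following hold at every point $z=G(\zeta)$.*

*(a) $c\,m\,\rho^{q-(2+p)/s}\le LF(z)\le C$.*

*(b) $\Delta F(z)>0$, and $G^{-1}(T_F(z))=\zeta-r(iv+e)$ for some $e\in\mathbf C$ with $|e|\le\frac32+\frac12|v|$.*

*(c) If $\zeta\in Q$ and $u\le N/8$, then $|T_F(z)-z|\ge cp\kappa$ and $\Delta F(z)\,|T_F(z)-z|^2\ge cp^2\kappa^2$.*

We compare $F$ with the straight valley at the scale of the given point. Call this point $\zeta_0=u_0+iv_0$, let $z_0=G(\zeta_0)$, and take $g$ and $J$ from Proposition 4. Set

$$F_0(y)=\rho_0^{-q}\big(F(z_0+gy)-W(\zeta_0)\big),\qquad f_0(y)=\rho_0^{-q}f(v_0+\rho_0\operatorname{Im}y).$$

Their difference is

$$E(y)=f_0(J(y))-f_0(y)+\rho_0^{-q}\big(W(\zeta_0+\rho_0J(y))-W(\zeta_0)\big).$$

By (16), $\|f_0\|_{C^5(B_{1/2})}\le C$ and $|\nabla f_0(y)|\le C(1+|y|)^{q-1}$. Since $\rho\le3N$ on the support of $W$, we have $|\nabla^jW|\le C\kappa\rho^{1-j}$ for $1\le j\le4$. Together with (11), these bounds give

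$$\|E\|_{C^4(B_{1/4})}\le C\theta,\qquad|E(y)|\le C\theta(1+|y|)^{9q/8}. \tag{18}$$

The functions $F_0$ and $f_0$ grow at most quadratically, because $qs<2$. As $9q/8-4-p\le-9/4$, (5) and (18) give $|LE(0)|\le C\theta=Cc_0m$. On the other hand, $cm\le Lf_0(0)\le C$ by (17) and (5). For small $c_0$, we conclude that

$$\tfrac12cm\le LF_0(0)=\rho_0^{-q}|g|^{2+p}LF(z_0)\le C.$$

This proves (a), since $q-(2+p)/s<0$.

For (b), (16) gives $\Delta f_0(0)\ge c(q-1)$. So $\nabla E(0)$ and $\Delta E(0)$ are both $O(c_0)\,\Delta f_0(0)$, and in particular $\Delta F_0(0)>0$. We have $T_F(z_0)=z_0+gy^+$, where by (16)

$$y^+=-p\,\frac{\nabla F_0(0)}{\Delta F_0(0)}=-r\Big(\frac{i(v_0-\bar t)}{\rho_0}+O(c_0)\Big)\quad\text{for some }|\bar t|\le1.$$

As $y^+$ is bounded, (11) gives $J(y^+)=y^+(1+O(\theta))$. Thus $G^{-1}(T_F(z_0))=\zeta_0+\rho_0J(y^+)$ has the stated form, with $|e|\le1+Cc_0\rho_0$. This proves (b) for small $c_0$.

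For (c), note that $\nabla V=\big(2\kappa(u/N-\frac14),f'(v)\big)$ on $Q$. When $u\le N/8$, this gives $|\nabla V|\ge c\kappa\rho^{q-1}$: use the first component if $|v|\le2$, and the second otherwise. By the chain rule,

$$|\nabla F_0(0)|=\rho_0^{1-q}\,|DJ(0)^{\mathsf T}\nabla V(\zeta_0)|\ge c\kappa.$$

Since $\Delta F_0(0)\le C$ and $|g|\ge\frac12$, we get $|gy^+|\ge cp\kappa$. Moreover,

$$\Delta F(z_0)\,|gy^+|^2=p^2\rho_0^q\,\frac{|\nabla F_0(0)|^2}{\Delta F_0(0)}\ge cp^2\kappa^2.$$

This completes the proof of Proposition 5.

### D. From the valley to the patches

From here on, constants may depend on $p$ and $q$, but not on $N$. We take $N$ large and $\kappa\in\{\theta,\theta/N\}$. Put

$$\ell=\tfrac18N^{-1/s},\qquad X=\ell G,\qquad P(x)=N^{-q}F(x/\ell).$$

By Proposition 4, $X(Q)\subset X(B_{2N})\subset B_{1/2}$, and $\rho\le C(1+|z|)^s$ at $z=G(\zeta)$. Using Proposition 5(a) and $-1<qs-2-p<0$, we find

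$$|P(x)|\le C(1+|x|)^{qs},\qquad CN^3\ge LP(x)\ge c(\ell+|x|)^{qs-2-p}\ge c(1+|x|)^{-1}.$$

Since $G$ is odd and $f$ is even, the odd part of $P$ comes from $W$ alone. It is supported in $B_{1/2}$ and is $O(\kappa N^{1-q})$.

Proposition 3 now supplies a density $\nu\le CN^3$ on a disc $B_{2R}$ that does not depend on $N$. Its mean is $O(\kappa N^{1-q})$, and

$$U\circ X=bN^{-q}V+\mathrm{const}\quad\text{on a neighborhood of }Q. \tag{19}$$

**Proposition 6.** *Let $\varepsilon=N^{-28/p}$. There are $n\le C\varepsilon^{-8}$ points in $B_{2R}$, with $a_1=0$ and weights proportional to $w(a)=\exp(-|a|^2/4R^2)$, such that, once the weights are normalized to sum to one,*

$$\|\Phi-U\|_{C^2(B_1)}+\sup_{B_1}\big(|M-p^{-2}\Delta U|+|T-T_U|\big)\le N^{-10},\qquad|x^{(0)}|\le C\kappa N^{1-q}.$$

We first replace $|x|^2$ by $|x|^2+\varepsilon$. This changes $|x|^p$, its derivatives up to order two, and $|x|^{p-2}$ by $O(\varepsilon^{p/2})$ in $L^1(B_{3R})$. Indeed, on that disc each difference is at most $C\min(|x|^{p-2},\varepsilon|x|^{p-4})$. The convolutions with $\nu$ therefore change by $O(N^3\varepsilon^{p/2})=O(N^{-11})$ on $B_1$. On $B_{3R}$, the new kernels are bounded by $C\varepsilon^{-1}$ and have Lipschitz constants at most $C\varepsilon^{-2}$.

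Next, divide $B_{2R}$ into $O(\varepsilon^{-6})$ cells of diameter at most $\varepsilon^3$. Choose a point $a$ in each cell, and repeat it $\lceil\varepsilon^{-8}\nu(\text{cell})/w(a)\rceil$ times. Add $a_1=0$.

Moving the mass of each cell to its chosen point changes the convolutions and the mean by $O(\varepsilon)$. Rounding and normalizing change the measure by $O(\varepsilon^2)$ in total variation, which costs another $O(\varepsilon)$. This proves the bounds on $\Phi$, $M$ and $x^{(0)}$. The bound on $T$ follows from (2) and (4), because $\Delta U\ge c$ and $T_U(x)\in B_{2R}$ for $x\in B_1$.

Shrinking the points by the factor $2R$, and $\varepsilon$ by $4R^2$, produces an instance in our sense. IRLS commutes with this scaling, so only constants are affected. We continue to work in $B_{2R}$.

**Proposition 7.** *We have $\Omega\subset X(Q)$, and $|v|^q\le1+\kappa N/8$ on $X^{-1}(\Omega)$. The set $\Omega$ contains exactly one stationary point of $\Phi$. The Hessian there is positive definite, and IRLS converges to this point.*

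By (19) and Propositions 4 and 6, we can write

$$\Phi\circ X=bN^{-q}\tilde V+\mathrm{const},\qquad\|\tilde V-V\|_{C^2(Q)}\le CN^{-8}.$$

The Hessian of $V$ on $Q$ is $\operatorname{diag}(2\kappa/N,f'')$, whose entries are at least $cN^{-2}$. Hence $\tilde V$ is strongly convex on $Q$.

Write $\zeta^{(t)}=u^{(t)}+iv^{(t)}=X^{-1}(x^{(t)})$. We know that $|G(\zeta^{(0)})|\le C\kappa N^{1-q+1/s}$. If $\kappa=\theta/N$, this gives $\zeta^{(0)}=o(1)$. If $\kappa=\theta$, it gives $|\zeta^{(0)}|\le CN^{2-q}=o(N)$, and then $f(v^{(0)})=o(N)$ because $q(2-q)<1$. In both cases,

$$V(\zeta^{(0)})=f(0)+\big(\tfrac1{16}+o(1)\big)\kappa N.$$

So every $\zeta\in Q$ with $\tilde V(\zeta)\le\tilde V(\zeta^{(0)})$ satisfies

$$f(v)-f(0)+\kappa N\big(u/N-\tfrac14\big)^2\le\kappa N/8.$$

This forces $|v|^q\le1+\kappa N/8$ and $|u|<N$. These points therefore form a compact convex subset of the interior of $Q$, and its image under $X$ is $\Omega$. Strong convexity gives a unique stationary point there, with positive definite Hessian. The diffeomorphism $X$ preserves both properties.

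The IRLS iterates stay in $\Omega$, and their limit points are stationary by (3). Hence they converge to this point.

### E. Iteration counts

We can now prove Theorem 1. The assertions about $n$, $\varepsilon$ and $\Omega$ follow from Propositions 6 and 7. For $x=X(\zeta)$ with $\zeta\in Q$ and $u\le N/8$, Propositions 5(c) and 6, together with (3) and (19), give

$$|T(x)-x|\ge c\kappa N^{-1/s},\qquad\Phi(x)-\Phi(T(x))\ge c\kappa^2N^{-q}. \tag{20}$$

*Parts 1 and 3.* Take $\kappa=\theta$. The map $X^{-1}$ is $CN^2$-Lipschitz on $B_{2R}$. So Propositions 5(b) and 6 show that

$$\zeta^{(t+1)}=\zeta^{(t)}-r(iv^{(t)}+e_t),\qquad|e_t|\le2+\tfrac12|v^{(t)}|.$$

As $0<r<1$, it follows that

$$|v^{(t+1)}|\le(1-\tfrac r2)|v^{(t)}|+2r,\qquad|\zeta^{(t+1)}-\zeta^{(t)}|\le2r+\tfrac32r|v^{(t)}|.$$

Summing the first inequality gives $\frac r2\sum_{j<t}|v^{(j)}|\le|v^{(0)}|+2rt$. Summing the second then gives

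$$|\zeta^{(t)}|\le4|\zeta^{(0)}|+8t.$$

Since $\zeta^{(0)}=o(N)$, we have $|\zeta^{(t)}|\le N/8$ for all $t\le N/100$. Thus (20) applies to each of these steps.

For part 1, take $q=(3+p)/2$. Then $\theta=c_0(1-p)^2/4$, and (8) gives $s\ge1+c_*(1-p)^4$. It remains to take $N$ equal to a small multiple of $\delta^{-s}$.

For part 3, take $q$ so close to $1+p$ that $\alpha<1/q$, and take $N$ equal to a small multiple of $\tau^{-1/q}$. The claim follows from (20), because $\Phi(x^{(0)})\le C$.

*Part 2.* Take $q=(3+p)/2$ and $\kappa=\theta/N$. By Proposition 7, $|v|\le2$ throughout $\Omega$. For such $v$, (10) gives $|G(\zeta)-\gamma(u)|\le5$.

Fix $k\ge1$ with $(4\lambda)^{k-1}\sin\theta>10$. We claim that $u$ varies by less than $2\cdot4^k$ along any straight segment in $\Omega$. Otherwise, $u$ takes every value in some interval $[j4^k,(j+1)4^k]$ along the segment. The images under $\gamma$ of the endpoints and the midpoint of this interval then lie within distance $5$ of a line. But they form a triangle whose height over its longest side is $(4\lambda)^{k-1}\sin\theta$. Such a triangle does not fit in a strip of width $10$, which proves the claim.

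A descent path starts at $u=o(1)$. It therefore needs at least $cN$ segments to reach a point with $u>N/8$. Until then, $|T(x)-x|\ge cN^{-1-1/s}$ by (20). Taking $N$ equal to a small multiple of $\delta^{-s/(1+s)}$ completes the proof of Theorem 1.

## III. Discussion

The closest positive results are the finite-length theorems in [4], [5], and the uniform length bounds for convex problems in [6], [7]. Theorem 1 and Proposition 2 show that, for the cost (1) in the plane, finite length is uniform over bounded data exactly when $p\ge1$. The same holds in each dimension $d\ge2$, since IRLS stays in the affine hull of the patches. Fast local rates for non-convex IRLS are known under assumptions on the data [11]. Examples of failure are known for the different problem of sparse recovery [12].

For general smooth objectives, lower bounds are known for the iteration count [13] and the path length [14] of gradient methods. The idea of counting the segments of a descent path is taken from Jarre's analysis of Nesterov's Chebyshev–Rosenbrock function [15]. Fractal arcs of critical points go back to Whitney [16]. In all these constructions, the objective can be designed freely. The difficulty here is that it must have the form (1) with positive weights, and this is resolved by Propositions 3 and 5(a). We do not know of an earlier published lower bound for (1) that exceeds the order $1/\delta$.

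The fractal valley survives in the limit. Let $\kappa=\theta$ and $N=4^j\to\infty$, and pass to a weak limit of the densities $\nu$. We have $P\ge-CN^{1-q}$ everywhere, and $P\le CN^{1-q}$ on $X([0,N])$. These arcs converge to a von Koch arc of dimension $s$. So, for every $0<p<1$, there is a compactly supported probability measure whose unsmoothed cost has a local minimum at every point of such an arc.

Our instances are point sets in patch space, but part 1 also carries over to the overlapping patches of an image. Take $h=1/\log N$ and a fixed patch size of at least $3\times3$. In a black search window with $O(n)$ pixels, place $n$ well-separated triples of adjacent pixels with intensities

$$\big(\tfrac14+h\operatorname{Re}a_j,\ \ 1,\ \ \tfrac14+h\operatorname{Im}a_j\big).$$

The patches centered on the triples form a copy of our instance scaled by $h$, with the same weights. Every other patch has weight at most $\exp(-1/(4h^2))$. With smoothing $h^2\varepsilon$, these other patches perturb the start and each update by less than any power of $1/N$, which the proof of part 1 tolerates. The step lengths lose only the factor $\log N$.

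Finally, we note the limits of the analysis. The constant $c_*$ is small and has not been computed, and we have not determined the exact worst-case exponents. The instances depend on the tolerance, and say nothing about typical images. Part 2 does not cover methods that may jump across a ridge of $\Phi$, such as the undamped Newton method. The smoothing parameter is fixed throughout, as in [3]. Whether the lower bounds persist when it is decreased gradually, as in [2], remains open.
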